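# Two Agents Need Θ(d/ε²) Bits to Find a Stationary Point in Every Dimension d ≥ 257

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized gradient-free methods are usually analyzed by counting rounds in which real vectors are exchanged. We ask how many bits must be exchanged when the agents may compute and transmit anything. For two agents with L-smooth nonconvex costs and initial gap at most Δ, we prove that finding an ε-stationary point with probability 2/3 takes Θ(dLΔ/ε²) bits. The result holds in every dimension d ≥ 257, once LΔ/ε² exceeds an absolute constant, and it has no logarithmic loss. The lower bound covers all randomized interactive protocols, even if each agent knows its own cost in full. Hence quantized gradient descent has optimal communication, up to a constant, in a dimension that does not grow with the accuracy. The upper bound uses only function values and extends to stochastic and finite-sum losses under mean-square smoothness, with bounded variance in the stochastic case. On a ring of K agents, the bounds determine the total number of bits up to a factor of log K.**

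## I. Introduction

Communication is often the scarcest resource when a model is trained over a network. We consider K agents on a connected graph that seek a stationary point of

$$
J(w)=\frac1K\sum_{k=1}^K J_k(w),\qquad 
J_k(w)=\begin{cases}\mathbb E\,Q_k(w;\xi_k)&\textbf{(Stochastic)}\\ \frac1N\sum_{s=1}^N Q_k(w;\xi_k(s))&\textbf{(Finite-sum)}\end{cases}\tag{1}
$$

over $w\in\mathbb R^d$, where the local costs are smooth and nonconvex. Cai, Chen, and Sayed [1] solve (1) from function values by combining coordinate-wise differences, variance reduction, and bias-corrected gossip. Their finite-sum guarantee uses order $\varepsilon^{-2}$ rounds, each carrying $d$ numbers per link.

There are two reasons to hope for much less traffic. Zeroth-order (ZO) agents with a shared seed can exchange scalars in place of vectors, which is known to help under low effective rank [2]. Also, when $d$ is fixed, an agent can examine its whole cost and transmit a global summary of it. We show that neither device improves the worst-case order $d\varepsilon^{-2}$ when $d\ge257$.

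The familiar lower bounds for (1) restrict the algorithm, through span or support conditions [3], [4] or prescribed sparsifiers [5], and they use dimensions that grow with $1/\varepsilon$. For unrestricted protocols, the classical convex bounds have order $d\log(1/\varepsilon)$ [6], [7]. Polynomial bounds are known for discrete local search [8] and potential games [9], but they do not identify the rate for (1). In the query model, gradient descent was recently shown to be optimal for $d\ge7$ [10], and optimal up to logarithms exactly when $d\ge6$ [11]. A query bound does not imply a communication bound, since one message may depend on an agent's entire cost. To our knowledge, no earlier lower bound for unrestricted protocols reaches order $\varepsilon^{-2}$ in fixed dimension.

Our proof draws on several of these works. The descending channel with nested platforms is adapted from Zhou, Liu, and Suzuki [10]. Auxiliary variables that report private data appear in [8], [9], [12]. The comparison of paths that share a prefix follows Aaronson [13], and the last reduction is that of Göös and Pitassi [14], which builds on [15], [16]. The new ingredients are a route driven by hierarchical checksums, and a way to divide all scales of the landscape between two smooth functions while reusing the same auxiliary coordinates.

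**Contributions.** Assume that $L\Delta/\varepsilon^2$ exceeds an absolute constant. (i) We prove that two agents need $\Omega(dL\Delta/\varepsilon^2)$ bits for every $d\ge257$, and we extend the bound to cuts of arbitrary networks. (ii) Using standard components, we give a ZO protocol with $\mathcal O(dL\Delta\varepsilon^{-2}\log K)$ bits per link that retains the leading stochastic query cost $d\varepsilon^{-3}/K$ of [1]. (iii) For $d\ge257$, we deduce the exact order of the bit complexity for two agents, and its order up to $\log K$ on rings.

## II. Algorithm Development

**Notation.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants whose values may change. We write

$$T\triangleq L\Delta/\varepsilon^2,$$

and we set $N=\infty$ in the stochastic setting.

### A. Communication model

The agents know the graph and the problem parameters, and they share a random seed. Local computation is unrestricted. Messages are self-delimiting binary strings. The time and direction of each message on a link are determined by the seed and the earlier bits on that link, so silence carries no information. For $K=2$, this is the usual public-coin model of communication complexity.

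A protocol *succeeds* if a designated agent outputs $\widehat w$ with $\|\nabla J(\widehat w)\|\le\varepsilon$ with probability at least $2/3$. Bit counts are worst-case over instances and randomness.

### B. Local ZO estimator

Let $\widehat\nabla$ denote the coordinate-wise central difference with radius $\delta$:

$$[\widehat\nabla Q(w)]_j=\frac{Q(w+\delta e_j)-Q(w-\delta e_j)}{2\delta}.$$

We use the PAGE estimator [17], which is a special case of the estimator in [1]. At $t=0$, and later with probability $p$ according to the shared seed, agent $k$ sets $g_{k,t}$ to the average of $\widehat\nabla Q_k(w_t;\xi)$ over $B$ fresh samples. It uses its whole dataset if $B=N$. At the other iterations it draws $b$ independent samples and sets

$$g_{k,t}=g_{k,t-1}+\frac1b\sum_{s=1}^b\big[\widehat\nabla Q_k(w_t;\xi^s)-\widehat\nabla Q_k(w_{t-1};\xi^s)\big].\tag{2}$$

### C. Finite-bit aggregation

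Each estimate is rounded to an integer vector $z_{k,t}$. The increments of these vectors are added along a spanning tree, and their sum is broadcast. An integer $a$ is encoded with $\mathcal O(\log(2+|a|))$ bits.

The initial local vectors can be arbitrarily large, so their sum is recovered by hashing. Put $\eta=\varepsilon/60$, and let $\mathcal Z$ be the set of integer vectors of norm at most $K\sqrt d\,(\sqrt{2L\Delta}/\eta+50)$. Fix a prime $\mathsf p\in[100|\mathcal Z|,200|\mathcal Z|]$. The agents apply a shared uniformly random linear form modulo $\mathsf p$ to their vectors and add the results. They then select the first element of $\mathcal Z$ with that hash, or zero if there is none.

---

**Algorithm 1: Quantized gradient-free descent**

**Require:** $w_0=0$, $\mu=\eta/L$, $\delta=\mu/\sqrt d$, $I=\lceil\Delta/(\mu\eta)\rceil$, and

$$B=\min\Big\{N,\Big\lceil\frac{(\sigma+\eta)^2}{K\eta^2}\Big\rceil\Big\},\qquad b=\lceil\sqrt{B/K}\rceil,\qquad p=\frac1{bK}.$$

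**for** $t=0,\dots,I-1$ **do**

1. Each agent computes $g_{k,t}$ and $z_{k,t}=\operatorname{round}(\sqrt d\,g_{k,t}/\eta)$.
2. The network recovers $\sum_k z_{k,t}$, by hashing if $t=0$ and from increments otherwise.
3. Each agent sets $\bar g_t=\frac{\eta}{K\sqrt d}\sum_k z_{k,t}$ and $w_{t+1}=w_t-\mu\bar g_t/\|\bar g_t\|$, with no move if $\bar g_t=0$.

**end for**

**Output:** a uniformly chosen iterate among $w_0,\dots,w_{I-1}$.

---

The normalized step follows SPIDER [18]. To obtain a worst-case bit count, a link is closed after $CdT\log K$ bits. If this happens, the output may be arbitrary.

## III. Theoretical Analysis

### A. Assumptions

**Assumption 1 (Initial gap).** *$J(0)-\inf J\le\Delta$.*

**Assumption 2 (Mean-square smoothness).** *Each loss is continuously differentiable, and*

$$\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla Q_k(w';\xi_k)\|^2\le L^2\|w-w'\|^2.$$

**Assumption 3 (Gradient noise).** *$\nabla Q_k(w;\xi_k)$ has mean $\nabla J_k(w)$ and variance at most $\sigma^2$. For finite sums, $\sigma=\infty$ is allowed.*

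These are the conditions on the costs used in [1]. No similarity between agents is assumed.

### B. Bit complexity

*1) Proof sketch:* We hide a string of order $dT$ bits in a smooth landscape. The landscape descends along a route whose position records checksums of the bits passed so far. Every approximate stationary point reveals the final checksum.

The landscape is stored in a table of local descriptions, and each table entry is secret-shared between two agents. Additional optimization variables report the first agent's shares. The first cost penalizes false reports, while the second cost uses the reports to reconstruct the landscape. Finally, flipping different hidden bits switches on disjoint sets of table entries. This embeds a set-disjointness problem of size $\Omega(dT)$.

*2) Main results:*

**Theorem 1 (Lower bound).** *Let $d\ge257$. Let $\mathcal S_1,\mathcal S_2$ be disjoint sets of at least $\alpha K$ agents each, at graph distance $R$, and suppose that $\alpha T\ge C$. Consider any protocol that succeeds for all $L$-smooth local costs satisfying Assumption 1. Each agent may be given its own cost in full.*

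*For every cut separating $\mathcal S_1$ from $\mathcal S_2$, the protocol sends at least $c\,\alpha dT$ bits across that cut in the worst case. Its worst-case total communication is at least $c\,R\alpha dT$ bits.*

The hard instances are noiseless. They therefore belong to both settings of (1), for every $\sigma$ and $N$.

**Theorem 2 (Gradient-free upper bound).** *Let $d\ge1$, $K\ge2$, and $T\ge1$. Under Assumptions 1–3, Algorithm 1 succeeds with $\mathcal O(dT\log K)$ bits per link. Its expected number of function evaluations per agent is*

$$
\begin{aligned}
&\mathcal O\Big(\frac{dL\Delta\sigma}{K\varepsilon^3}+\frac{d\sigma^2}{K\varepsilon^2}+dT\Big)&&\textbf{(Stochastic)},\\
&\mathcal O\big(dN+dT\sqrt{N/K}+dT\big)&&\textbf{(Finite-sum)}.
\end{aligned}
$$

**Corollary 1 (Two agents).** *Under Assumptions 1–3, for $K=2$, $d\ge257$, and $T\ge C$, the optimal communication is $\Theta(dL\Delta/\varepsilon^2)$ bits.*

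**Corollary 2 (Rings).** *Under Assumptions 1–3, for $d\ge257$ and $T\ge C$, the optimal total communication on a ring of $K\ge4$ agents lies between $cKdT$ and $CKdT\log K$ bits.*

For Corollary 2, apply Theorem 1 to two opposite arcs of $\lfloor K/4\rfloor$ agents. In the regime of Corollary 1, any method that exchanges finite-precision scalars must exchange $\Omega(dT)$ of them, divided by their word length. This holds however its directions and local steps are chosen.

## IV. Proofs

Sections IV-A to IV-E prove Theorem 1. Throughout, $n=\lfloor(d-1)/4\rfloor\ge64$.

### A. Scales and codebooks

Fix a height $H\ge0$ and a real number $r\ge r_*$, where $r_*$ is a sufficiently large absolute constant. In Sections IV-A to IV-D, constants do not depend on $r$, $n$, or $H$. Define

$$r_i=r^{(8/7)^i}\quad(i\ge-3),\qquad \Lambda_i=r_{i+2}.$$

Each of the ratios

$$\frac{r_{i-1}}{r_i},\qquad\frac{\Lambda_i}{r_{i-3}^2},\qquad\frac{r_{i-2}\Lambda_i}{r_i\Lambda_{i-1}}\tag{3}$$

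is a fixed negative power of $r_i$, because $(8/7)^5<2$ and $49/64+64/49<1+8/7$. Their sums over $i$ can therefore be made arbitrarily small by increasing $r_*$.

For $l\ge-2$, let $\mathcal P_l$ be a maximal $20r_{l-1}$-separated set that contains $0$ and lies in the ball of radius $r_l/100$ about $0$ in $\mathbb R^n$. Comparing volumes gives

$$|\mathcal P_l|\ge(r_l^{1/8}/2000)^n\ge r_l^{n/9}.\tag{4}$$

We will repeatedly use the following separation property.

**(S)** Two sums $\sum_{l=l_0}^{l_1}\pi_l$, with $\pi_l\in\mathcal P_l$ and different tuples of summands, are at least $19r_{l_0-1}$ apart.

Indeed, the highest differing level $l$ contributes at least $20r_{l-1}$. All lower levels together change the difference by at most $r_{l-1}/25$.

### B. The route and its table

**Timetable.** Put $m_0=0$ and $m_i=\lfloor\Lambda_i/\Lambda_{i-1}\rfloor$ for $i\ge1$. A *block of level $i$* is a time interval containing *trips* $0,\dots,m_i$. Each trip consists of nine consecutive *slots* of length $r_i$. Between trips $j-1$ and $j$ lies *child $j$*, which is a block of level $i-1$. The root has level $H$ and starts at time $0$.

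The duration $D_i$ of a level-$i$ block satisfies $D_0=9r_0$ and

$$D_i/\Lambda_i\le D_{i-1}/\Lambda_{i-1}+18r_i/r_{i+1}.$$

Hence $D_i\le\Lambda_i$.

Each level-zero block owns $n$ hidden bits. A level-$i$ block thus contains $M_i=nm_1\cdots m_i$ bits, and (3) gives

$$\frac{n\Lambda_i}{2\Lambda_0}\le M_i\le n\Lambda_i.\tag{5}$$

Write $M=M_H$, and let $\beta\in\{0,1\}^M$ be the complete hidden string.

**Positions.** Within a level-$i$ block, number the bits $1,\dots,M_i$ in time order. The *checksum* of an initial segment is $\sum_e e\beta_e$ modulo $2M_i+1$, summed over that segment. Changing one or two of its bits changes the checksum, since neither $\pm e$ nor $\pm e\pm e'$ is zero modulo $2M_i+1$ when $e\ne e'$.

For $i\ge1$, let $s_j$ be the checksum of the bits in the first $j$ children. For $i=0$, let $s_0$ be the checksum of all $n$ bits. By (4) and (5), we can fix injections $\operatorname{pos}_i$ from checksums into $\mathcal P_i$.

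Each block has an origin $o\in\mathbb R^n$, and the root has origin $0$. Trip $j$ runs from $u_j$ to $v_j$, where

$$u_0=o,\qquad v_j=o+\operatorname{pos}_i(s_j).$$

The *exit* of the block is $v_{m_i}$. For $j\ge1$, child $j$ has origin $v_{j-1}$, and $u_j$ is its exit. All these points lie within $r_i/50$ of $o$.

**Table.** For each trip, create a *departure cell* for every value that $u_j$ can take as $\beta$ varies. Likewise, create an *arrival cell* for every possible value of $v_j$. This value is the cell's *address*, and the cell has the level of its block. By (S), the departure addresses of a level-$i$ trip are $19r_{i-2}$-separated, and its arrival addresses are $19r_{i-1}$-separated.

A level-$i$ cell stores a word of

$$\ell_i=n+1+2\lceil\log_2(2M_i+1)\rceil$$

bits. Given $\beta$, the two cells at the actual endpoints of each trip are *active*. Inactive cells store the zero word. An active cell stores a one, followed by the data below, padded with zeros.

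- A departure cell at level zero stores the block's $n$ hidden bits.
- Any other departure cell stores $s_j$.
- An arrival cell stores $s_{j-1}$ and the final checksum of child $j$ if $j\ge1$. It stores no data if $j=0$.

By (S), an address determines the origin of its block. Therefore the address and word of an active cell determine both $u_j$ and $v_j$.

Let $Z(\beta)$ denote the whole table, and identify it with the set of its bit positions that equal one. Write $\beta^e$ for $\beta$ with bit $e$ flipped.

**Lemma 1.** *For every $\beta$, the sets $Z(\beta^e)\setminus Z(\beta)$, $1\le e\le M$, are pairwise disjoint. Moreover, $\beta$ and $\beta^e$ give different root exits.*

*Proof.* Fix a trip and a cell type. The active address is a sum of encoded checksums, one from each of several levels. The segments checked by these summands partition a fixed prefix of $\beta$. By the checksum property and (S), changing one or two bits of this prefix changes the address.

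The active word depends on the same prefix. The only exception is a level-zero departure word, which lists the block's own bits in separate positions.

Suppose that a position lies in the sets for both $e$ and $e'\ne e$. Its cell is active under both $\beta^e$ and $\beta^{e'}$. Thus neither $e$ nor $e'$ belongs to the prefix, and the cell is also active under $\beta$. The position can then change under the first flip only if it stores bit $e$, and under the second only if it stores bit $e'$. This is a contradiction.

The last assertion follows from the root's final checksum. ∎

### C. A smooth landscape along the route

Let $\chi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by zero to the left and by one to the right. Put $\phi(t)=1-\chi(t-1)$. These functions are $C^2$, and

$$0\le\chi'\le2,\qquad|\phi'|\ge\min\{\phi,1-\phi\}.\tag{6}$$

The second inequality follows by symmetry from $\chi(t)\le5t^2$ and $\chi'(t)\ge7.5t^2$ on $[0,1/2]$.

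Use variables $x=(\tau,q)$, where $\tau\in\mathbb R$ is time and $q=(q',q'')\in\mathbb R^n\times\mathbb R^n$. Write $\bar u=(u,u)$. A *well* with center $\gamma$ and radius $\rho$ is

$$W(\gamma,\rho)=\phi(\|q-\gamma\|/\rho).$$

It equals one within distance $\rho$ of $\gamma$ and vanishes beyond distance $2\rho$.

Consider a level-$i$ block that starts at time $a$, and set

$$h(\tau)=\Lambda_i+2(\tau-a).$$

Let $h_j$ be the corresponding affine function for child $j$. The difference $P_j=h-h_j$ is a constant in $[0,3\Lambda_i]$.

In a slot starting at time $t_0$, put $\theta=\chi((\tau-t_0)/r_i)$, and abbreviate $(1-\theta)u+\theta v$ by $[u\to v]$. In an ordinary slot of trip $j$, define the block's *depth function* by

$$
\Psi=h\,W(\gamma,r_{i-2}),\qquad
\gamma=\begin{cases}
\bar u_j&\text{slots 1–3},\\
(u_j,[u_j\to v_j])&\text{slot 4},\\
(u_j,v_j)&\text{slot 5},\\
([u_j\to v_j],v_j)&\text{slot 6},\\
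\bar v_j&\text{slots 7–9}.
\end{cases}\tag{7}
$$

Around each child $j\ge1$, use the following formulas instead.

| Time | Depth function $\Psi$ |
|---|---|
| Slot 9 of trip $j-1$ | $P_jW(\bar v_{j-1},[r_{i-2}\to r_{i-1}])+h_jW(\bar v_{j-1},[r_{i-2}\to r_{i-3}])$ |
| Child $j$ | $P_jW(\bar v_{j-1},r_{i-1})+\Psi_{\text{child }j}$ |
| Slot 1 of trip $j$ | $P_jW(\bar v_{j-1},r_{i-1})+h_jW(\bar u_j,[r_{i-3}\to r_{i-2}])$ |
| Slot 2 of trip $j$ | $(1-\theta)P_jW(\bar v_{j-1},r_{i-1})+(h_j+\theta P_j)W(\bar u_j,r_{i-2})$ |

We call the first summand in each row the *platform*. The other well of a slot, or the single well in (7), is the *inner well*.

The formulas join in a $C^2$ manner, since $\chi'$ and $\chi''$ vanish at both ends of a slot. By induction, a level-$i$ depth function vanishes unless $\|q-\bar o\|\le r_i/10$. Its support therefore lies in the flat part of every ancestor's platform.

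For the root only, we make two modifications. Set $\Psi=0$ before slot 2 of the first trip, and multiply it by $\theta$ in that slot. Multiply it by $1-\theta$ in slot 8 of the last trip, and set it to zero afterwards. Using this root function, define

$$F=F_0-\Psi,\qquad F_0(x)=\sqrt{1+(\tau-2r_H)^2+\|q\|^2}.\tag{8}$$

**Lemma 2.** *If $\|\nabla F(x)\|\le1/10$, then $\|q-\bar v\|\le2r_{H-2}$, where $v$ is the root exit. In particular, $x$ determines that exit.*

*Proof.* Since $\|\nabla F_0\|\le1$, the hypothesis gives $\|\nabla_q\Psi\|\le1.1$.

*The initial slots.* For $\tau\le2r_H$, the time derivatives of $F_0$ and $-\Psi$ are both nonpositive. Their spatial gradients both point away from $q=0$. Hence $\|\nabla F\|\ge\|\nabla F_0\|\ge1/\sqrt2$ outside the unit ball about $(2r_H,0)$. Inside that ball, $\partial_\tau F\le-1$.

For $2r_H\le\tau\le3r_H$, we have $\Psi=hW(0,r_{H-2})$. By (6) and $\|\nabla_q\Psi\|\le1.1$, either $W\ge0.99$ or $W\le0.01$. In the first case, $\partial_\tau F\le1-2W<-1/2$. In the second case, $\|q\|\ge1$ and the spatial gradients again agree in direction, so $\|\nabla F\|\ge1/\sqrt2-0.02$. Thus $\tau>3r_H$.

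*The remaining slots.* If $\Psi(x)=0$, then $\nabla\Psi(x)=0$ and $\|\nabla F(x)\|\ge0.9$. We may therefore assume $\Psi(x)>0$. Then $\|q\|\le r_H/10$ and $\partial_\tau F_0\in[0.9,1]$, so

$$0.8\le\partial_\tau\Psi\le1.1.\tag{9}$$

Suppose that $\tau$ precedes slot 8 of the root's last trip. It lies in a slot of some level-$i$ block. The ancestors' platforms are constant in time, so (9) places $q$ in the support of this block's depth function. Those platforms are also spatially constant there. Consequently, only the formula for the current slot contributes to $\nabla\Psi$.

In slots 1 and 2, the inner well lies in the flat part of the platform. In slot 9, the two wells are concentric. In every case, the norms of the spatial gradients of the summands add up to $\|\nabla_q\Psi\|\le1.1$.

Every well satisfies $\|\dot\gamma\|+2|\dot\rho|\le0.1$, where dots denote time derivatives. The motion of the centers and radii thus contributes at most $0.11$ in absolute value to $\partial_\tau\Psi$.

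Let $W$ be the value of the inner well. Its amplitude is at least $\Lambda_{i-1}/2$, and its radius is at most $r_{i-2}$. By (6),

$$\min\{W,1-W\}\le\nu\triangleq2.2\,r_{i-2}/\Lambda_{i-1}.$$

Changes in amplitude contribute $2W$ to $\partial_\tau\Psi$. In the last row of the table, they also contribute

$$\dot\theta P_j(W-W_{\rm platform})\in\big[-6\Lambda_i(1-W)/r_i,\ 0\big].$$

If $W\le\nu$, then $\partial_\tau\Psi\le2\nu+0.11<0.8$. If $W\ge1-\nu$, then (3) gives

$$\partial_\tau\Psi\ge2-2\nu-0.11-6\nu\Lambda_i/r_i>1.1.$$

Both cases contradict (9). Hence $x$ lies in the support of the root's final well. Distinct root exits are $20r_{H-1}$-separated, so the exit nearest to $q'$ is the true one. ∎

We next express the landscape in terms of the table.

**Lemma 3.** *There are $C^2$ functions $\Phi_\iota(x;\zeta)$, indexed by cells $\iota$ and words $\zeta$, and $C^2$ cutoffs $\kappa_\iota(x)\in[0,1]$, all independent of $\beta$, such that*

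$$\Psi(x)=\sum_\iota\Phi_\iota(x;Z_\iota(\beta)).$$

*For a level-$i$ cell, they have the following properties.*

*(a) $0\le\Phi_\iota\le3\Lambda_i$. For $l=1,2$,*

$$\|\nabla^l\Phi_\iota\|\le C\Lambda_i/r_{i-3}^l,\qquad\|\nabla^l\kappa_\iota\|\le C/r_{i-2}^l.$$

*(b) $\kappa_\iota=1$ wherever some $\Phi_\iota(\cdot;\zeta)$ is nonzero, and $\kappa_\iota=0$ for $\tau\le0$.*

*(c) On $\{\kappa_\iota>0\}$, all other cutoffs of the same type and level vanish. Each cutoff of the same type and higher level is identically zero or identically one there.*

*Proof.* We assign every well to a departure term or an arrival term.

The departure term of a trip owns its inner well in slots 1–4. Its arrival term owns all wells in slots 6–9. If a child follows, the arrival term also keeps that child's platform until it disappears. A well is *handed over* during a slot by giving weights $1-\theta$ and $\theta$ to its old and new owners. We use three handovers, which override the assignments just made.

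- In slot 5, the well passes from the departure term to the arrival term.
- In a block's first trip, the parent's preceding arrival term owns the well in slot 1. It hands the well over to the block's departure term in slot 2.
- In a block's last trip, the well passes in slot 8 to the parent's next departure term, which keeps it in slot 9.

For the root, the shares of the nonexistent parent are discarded. This gives precisely the modifications preceding (8).

Each term is $C^2$ and is determined by its trip and the endpoints $u_j,v_j$. Define $\Phi_\iota(\cdot;\zeta)$ to be this term if $\zeta$ occurs as an active word of $\iota$ for some $\beta$. Define it to be zero otherwise.

In a level-$i$ term, amplitudes sum to at most $3\Lambda_i$, radii are at least $r_{i-3}$, and ramps last at least $r_{i-1}$. Centers and radii have speed at most one and acceleration at most $C/r_i$. This proves the bounds on $\Phi_\iota$.

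Each cutoff is the product of a spatial factor and a time window. The spatial factor is

$$\phi\Big(\frac{\|q'-u\|}{3r_{i-2}}\Big)\quad\text{or}\quad\phi\Big(\frac{\|q''-v\|}{3r_{i-1}}\Big)$$

for a departure address $u$ or an arrival address $v$, respectively. The window rises as $\theta$, stays at one, and falls as $1-\theta$, in the following slots.

| Cell of trip $j$ | Rises in | Falls in |
|---|---|---|
| Departure, $j=0$ | Slot 1 | Slot 6 |
| Departure, $j\ge1$ | Slot 7 of the last trip of child $j$ | Slot 6 |
| Arrival, $j<m_i$ | Slot 4 | Slot 3 of trip $j+1$ |
| Arrival, $j=m_i$ | Slot 4 | Slot 9 |

The bounds on $\kappa_\iota$ follow directly. So does (b), because a departure term keeps the $q'$ component of its center at $u_j$, and an arrival term keeps the $q''$ component at $v_j$.

For (c), address separation makes the spatial supports disjoint within one trip and type. Departure windows of distinct trips have disjoint interiors, even across levels. Arrival windows of the same level also have disjoint interiors.

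It remains to compare an arrival cell $\iota$ with an arrival window of a higher level $l$. If the windows overlap, the block of $\iota$ lies inside the child that follows the higher trip. The higher window equals one throughout that child. The spatial support of $\kappa_\iota$ lies within $r_{l-1}$ of one of the higher trip's arrival addresses. The cutoff at that address is therefore one, and those at the other addresses are zero. ∎

### D. Dividing the landscape between two agents

Call the two agents Alice and Bob. We use the gadget of [14]:

$$\mathsf g:\mathbb Z_4\times\mathbb Z_4\to\{0,1\},\qquad\mathsf g(\mathsf a,\mathsf b)=1\iff\mathsf a+\mathsf b\in\{2,3\}.$$

For each level-$i$ cell, Alice holds $\mathsf a_\iota\in\mathbb Z_4^{\ell_i}$ and Bob holds $\mathsf b_\iota\in\mathbb Z_4^{\ell_i}$. Their shares *encode* the table obtained by applying $\mathsf g$ in every position.

**Lemma 4.** *From their respective shares alone, Alice and Bob can define $C^2$ functions $f_A,f_B$ on $\mathbb R^{4n+1}$ with Hessian norms at most an absolute constant $C_0$. Their sum $f$ satisfies $f(0)-\inf f\le13\Lambda_H$. There is an absolute constant $c_0>0$ such that, whenever the shares encode $Z(\beta)$,*

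$$\|\nabla f(x,y^{\rm dep},y^{\rm arr})\|\le c_0\quad\Longrightarrow\quad\|\nabla F(x)\|\le1/10.$$

*Proof.* Since $4(8/7)^4<7$ and $n/9-7\ge n/576$, equations (4) and (5) give

$$4^{\ell_i}\le4^{n+1}(6n\Lambda_i)^4\le C^nr_{i-2}^7\le|\mathcal P_{i-2}|.$$

Fix injections $\operatorname{enc}_i:\mathbb Z_4^{\ell_i}\to\mathcal P_{i-2}$.

Each cell type has its own report variable $y\in\mathbb R^n$. The following definitions are made separately for the two types. Alice sets

$$A_i(x)=\sum_{\iota\text{ of level }i}\kappa_\iota(x)\operatorname{enc}_i(\mathsf a_\iota),\qquad A_{\ge i}=\sum_{l\ge i}A_l,\qquad A=A_{\ge0}.$$

By Lemma 3(c), at most one level has a cutoff strictly between zero and one at any point. A cutoff has zero gradient wherever it equals zero or one. Together with Lemma 3(a), this gives

$$\|A-A_{\ge i}\|\le r_{i-3}/50,\qquad\|DA_{\ge i}\|\le C,\qquad\|D^2A_{\ge i}\|\le C/r_{i-2}.\tag{10}$$

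Bob reads the level-$i$ part of a report using

$$\Theta_{i,\mathsf s}(y)=\sum_{u\in\mathcal U_i}\phi\Big(\frac{\|y-u-\operatorname{enc}_i(\mathsf s)\|}{r_{i-3}}\Big),\qquad\mathsf s\in\mathbb Z_4^{\ell_i}.$$

Here $\mathcal U_i$ is the set of sums containing one point of $\mathcal P_{l-2}$ for each $i<l\le H$, and $\mathcal U_H=\{0\}$. By (S), the bumps for distinct pairs $(u,\mathsf s)$ have disjoint supports.

Let $\omega(t)=\int_0^t\chi(4s-1)\,ds$. Thus $\omega=0$ on $[0,1/4]$ and $\omega'=1$ on $[1/2,\infty)$. Define

$$f_A=14\sum_{\rm types}\sum_{i=0}^H\Lambda_i\,\omega\Big(\frac{\|y-A_{\ge i}(x)\|}{r_{i-3}}\Big),\tag{11}$$

$$f_B=F_0(x)-\sum_{\rm types}\sum_{i=0}^HG_i(x,y),\tag{12}$$

where

$$G_i(x,y)=\sum_{\iota\text{ of level }i}\ \sum_{\mathsf s}\Theta_{i,\mathsf s}(y)\,\Phi_\iota\big(x;\mathsf g(\mathsf s,\mathsf b_\iota)\big).$$

*Smoothness and gap.* The summands of $G_i$ are nonzero on disjoint sets. By Lemma 3(a),

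$$0\le G_i\le3\Lambda_i,\qquad\|\nabla_yG_i\|\le6\Lambda_i/r_{i-3},\qquad\|\nabla^2G_i\|\le C\Lambda_i/r_{i-3}^2.$$

The map $y\mapsto\omega(\|y\|)$ has first and second derivatives bounded independently of $n$. By (10), the level-$i$ term in (11) also has Hessian norm at most $C\Lambda_i/r_{i-3}^2$. These bounds are summable by (3), and $\|\nabla^2F_0\|\le1$.

We have $f_A\ge0$ and $f_B\ge-6\sum_i\Lambda_i\ge-12\Lambda_H$. All cutoffs vanish at time zero, so $f(0)=F_0(0)\le\Lambda_H$. This proves the gap bound.

*Accurate reports reconstruct the landscape.* Suppose that the shares encode $Z(\beta)$. Fix a type and put $v=y-A(x)$. We claim that

$$\|v\|<\tfrac34r_{i-3}\quad\Longrightarrow\quad G_i(x,y)=\sum_{\iota\text{ of level }i}\Phi_\iota(x;Z_\iota(\beta)).\tag{13}$$

Both sides vanish unless some $\Phi_\iota(x;\cdot)$ is nonzero. In that case, Lemma 3(b),(c) gives $A_{\ge i}(x)=u+\operatorname{enc}_i(\mathsf a_\iota)$ for some $u\in\mathcal U_i$. By (10), $y$ is within $r_{i-3}$ of this point. Therefore $\Theta_{i,\mathsf s}(y)$ equals one for $\mathsf s=\mathsf a_\iota$ and zero otherwise. This proves (13). The condition in (13) is open, so the identity may be differentiated.

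*Inaccurate reports are not stationary.* Suppose that $\|v\|\ge\frac34r_{-3}$, and differentiate with respect to $y$ in the direction $v/\|v\|$.

If the level-$i$ penalty has nonzero gradient, then $\|y-A_{\ge i}\|\ge r_{i-3}/4$. By (10), the cosine between $y-A_{\ge i}$ and $v$ is then at least $1/2$. Every penalty therefore has a nonnegative directional derivative.

At a level with $\|v\|<\frac34r_{i-3}$, identity (13) gives $\nabla_yG_i=0$. At every other level, $\|y-A_{\ge i}\|\ge r_{i-3}/2$, so the penalty and $-G_i$ together contribute at least

$$(7-6)\Lambda_i/r_{i-3}\ge1.$$

Level zero is of the latter kind. Hence $\|\nabla f\|\ge1$.

*Conclusion.* If $\|\nabla f\|<1$, both reports satisfy $\|v\|<\frac34r_{-3}$. By (13), $f_B=F(x)$ in a neighborhood of the point. By (10), all penalties above level zero vanish there. The remaining penalty depends only on $y-A(x)$, so

$$\nabla F(x)=\nabla_xf+\sum_{\rm types}DA(x)^\top\nabla_yf.$$

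Thus $\|\nabla F\|\le C\|\nabla f\|$, and a sufficiently small $c_0$ completes the proof. ∎

### E. Proof of Theorem 1

We use the unique-disjointness theorem [19], [20]. Alice and Bob hold subsets of an $m$-element set, promised to intersect in at most one element. Deciding whether they intersect, with public randomness and error at most $1/3$, requires $\Omega(m)$ bits.

**Lemma 5.** *Suppose that a two-party protocol always uses at most $\mathsf C$ bits. Suppose also that one designated party outputs the root exit with probability at least $3/5$ whenever the shares encode some $Z(\beta)$. Then $\mathsf C+1\ge cM$.*

*Proof.* For any binary table $Z$, valid or not, let $\Pi_Z$ be the output distribution when the shares are uniform among all pairs that encode $Z$.

Consider neighboring strings $\beta$ and $\beta^e$. Their exits differ by Lemma 1. At least one of these exits therefore has probability at most $1/2$ under $\Pi_{Z(\beta)\cup Z(\beta^e)}$. Assign this edge of the hypercube to an endpoint with that property.

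There are $M2^{M-1}$ edges, so some $\beta$ receives at least $M/2$ of them. Let $E$ be the set of their directions. By Lemma 1, the sets

$$X_e=Z(\beta^e)\setminus Z(\beta),\qquad e\in E,$$

are pairwise disjoint.

Now let $\mathsf u,\mathsf v\in\{0,1\}^E$ be a unique-disjointness instance. In each position of $X_e$, the parties use the shares $(\mathsf u_e,\mathsf v_e)$. In every other position, they use $(2z,0)$, where $z$ is the corresponding bit of $Z(\beta)$. If the inputs are disjoint, these shares encode $Z(\beta)$. If they intersect at $e$, the shares encode $Z(\beta)\cup Z(\beta^e)$.

The parties next randomize each position independently, using public coins. They draw $s$ uniformly from $\mathbb Z_4$ and replace $(\mathsf a,\mathsf b)$, with equal probabilities, by

$$(\mathsf a+s,\ \mathsf b-s)\qquad\text{or}\qquad(1-\mathsf a+s,\ -\mathsf b-s).$$

The result is uniform among the eight pairs with the same gadget value. This step requires no communication.

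They run the protocol, and the output party announces whether the answer is the exit of $\beta$. This happens with probability at least $3/5$ on disjoint inputs and at most $1/2$ on intersecting inputs. A constant number of repetitions solves unique disjointness on $E$. ∎

We now rescale. Put $L'=\alpha L/C_0$ and

$$\widetilde f_A(w)=\frac{\varepsilon^2}{c_0^2L'}\,f_A\Big(\frac{c_0L'}{\varepsilon}w\Big),$$

and define $\widetilde f_B$ in the same way. Coordinates beyond the first $4n+1$ are ignored. Assign

$$
J_k=\begin{cases}
K\widetilde f_A/|\mathcal S_1|,&k\in\mathcal S_1,\\
K\widetilde f_B/|\mathcal S_2|,&k\in\mathcal S_2,\\
0,&\text{otherwise}.
\end{cases}
$$

Every $J_k$ is $L$-smooth, and $J=\widetilde f_A+\widetilde f_B$.

As $r$ ranges over $[r_*,r_*^{8/7})$ and $H$ over the nonnegative integers, $\Lambda_H$ takes every sufficiently large value. Since $\alpha T\ge C$, we may choose

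$$\Lambda_H=\frac{c_0^2\alpha T}{13C_0}.$$

Lemma 4 then gives Assumption 1. The number $\Lambda_0$ is bounded by an absolute constant, so (5) gives $M\ge c\,\alpha dT$. By Lemmas 2 and 4, every $\varepsilon$-stationary point of $J$ determines the root exit whenever the shares encode some $Z(\beta)$.

Given a cut separating $\mathcal S_1$ from $\mathcal S_2$, Alice and Bob simulate its two sides. They exchange only the messages that cross the cut. Lemma 5 gives the first bound, with the additive one absorbed because $\alpha T\ge C$.

For the second bound, consider the cuts

$$\{k:\operatorname{dist}(k,\mathcal S_1)\le t\},\qquad0\le t<R.$$

They have disjoint edge sets, and each separates $\mathcal S_1$ from $\mathcal S_2$. Suppose that the total communication is at most $\mathsf C$. Choose one of these cuts using public coins, and stop its simulation after $15\mathsf C/R$ bits. By Markov's inequality, the success probability remains at least $2/3-1/15=3/5$. Lemma 5 now gives $\mathsf C\ge cR\alpha dT$. ∎

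### F. Proof of Theorem 2

We first analyze the run with correct initial decoding and no limit on the links.

*Estimation error.* A central difference is an average of a partial derivative along a segment. Assumption 2 and Jensen's inequality therefore give

$$\mathbb E\|\widehat\nabla Q_k-\nabla Q_k\|^2\le dL^2\delta^2=\eta^2.$$

Hence $\widehat\nabla Q_k$ has mean $\widehat\nabla J_k$ and variance at most $(\sigma+\eta)^2$, and $\|\widehat\nabla J_k-\nabla J_k\|\le\eta$. Each difference in (2) has second moment at most $9\eta^2$.

Let $V_t=\mathbb E\|K^{-1}\sum_kg_{k,t}-\widehat\nabla J(w_t)\|^2$. The new sampling errors are conditionally centered and independent across agents. Thus

$$V_0\le\eta^2,\qquad V_t\le p\eta^2+(1-p)\Big(V_{t-1}+\frac{9\eta^2}{bK}\Big),$$

and so $V_t\le10\eta^2$. The same recursion for a single agent gives

$$\mathbb E\|g_{k,t}-\widehat\nabla J_k(w_t)\|^2\le10K\eta^2.\tag{14}$$

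Rounding adds an error of at most $\eta/2$. Therefore $\mathbb E\|\bar g_t-\nabla J(w_t)\|^2\le25\eta^2$.

*Descent.* Smoothness of $J$ gives

$$J(w_{t+1})\le J(w_t)-\mu\|\nabla J(w_t)\|+2\mu\|\bar g_t-\nabla J(w_t)\|+L\mu^2/2.$$

Summing over $t$ yields $\mathbb E\|\nabla J(\widehat w)\|\le12\eta=\varepsilon/5$. The output thus fails with probability at most $1/5$.

*Initialization.* Smoothness and Assumption 1 imply $\|\nabla J(0)\|\le\sqrt{2L\Delta}$. Hence $\sum_kz_{k,0}\in\mathcal Z$ with probability at least $0.99$. Distinct elements of $\mathcal Z$ are distinct modulo $\mathsf p$, so another element has the same hash with probability at most $|\mathcal Z|/\mathsf p\le0.01$.

By a volume comparison, a ball of radius $a\sqrt d$ with $a\ge1$ contains at most $(Ca)^d$ integer points. The hash therefore uses $\mathcal O(d\log(KT))=\mathcal O(dT\log K)$ bits per link.

*Later messages.* Let $U_t=\sum_k|z_{k,t}-z_{k,t-1}|$, with absolute values taken coordinate-wise. By (14), $\mathbb E\|U_t\|^2\le CdK^3$. The later traffic on every link is bounded by the same random variable,

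$$C\sum_{t=1}^{I-1}\sum_{j=1}^d\log(2+U_{t,j}).$$

By Jensen's inequality, its expectation is $\mathcal O(dT\log K)$. For a sufficiently large constant in the link limit, the probability that any link closes is at most $0.1$. The total failure probability is at most $0.2+0.02+0.1<1/3$.

*Function evaluations.* We have $pB\le b$ and $I=\mathcal O(T)$. Each agent therefore makes $\mathcal O(d(B+Tb))$ evaluations in expectation. Substituting $B$ and $b$ gives both stated bounds. ∎

## V. Conclusion

For $d\ge257$ and sufficiently large $L\Delta/\varepsilon^2$, two agents need $\Theta(dL\Delta/\varepsilon^2)$ bits to find a stationary point of a smooth nonconvex sum. Function values and a constant number of bits per coordinate per step attain this order, and complete knowledge of the local costs cannot improve it.

The constant in the lower bound is extremely small, and the threshold 257 has not been optimized. We do not determine the smallest dimension in which the result holds, or the optimal dependence on $K$ for general graphs. Our bounds also count bits rather than latency, so they do not settle the spectral-gap factors in the round complexities of [1].

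## References

[1] H. Cai, J. Chen, and A. H. Sayed, "Accelerated gradient-free decentralized stochastic optimization."

[2] Z. Li, B. Ying, Z. Liu, C. Dong, and H. Yang, "Achieving dimension-free communication in federated learning via zeroth-order optimization," in *ICLR*, 2025.

[3] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, 2019.

[4] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," in *ICML*, 2021.

[5] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," *arXiv:2603.20735*, 2026.

[6] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[7] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," in *NeurIPS*, 2021.

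[8] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," in *STOC*, 2019.

[9] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," in *FOCS*, 2020.

[10] H. Zhou, C. Liu, and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when d ≥ 7," *arXiv:2612.39689*, 2026.

[11] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," *arXiv:2612.42959*.

[12] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," in *STOC*, 2017.

[13] S. Aaronson, "Lower bounds for local search by quantum arguments," *SIAM J. Comput.*, 2006.

[14] M. Göös and T. Pitassi, "Communication lower bounds via critical block sensitivity," *SIAM J. Comput.*, 2018.

[15] T. Huynh and J. Nordström, "On the virtue of succinct proofs: Amplifying communication complexity hardness to time-space trade-offs in proof complexity," in *STOC*, 2012.

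[16] S. Zhang, "On the tightness of the Buhrman–Cleve–Wigderson simulation," in *ISAAC*, 2009.

[17] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *ICML*, 2021.

[18] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[19] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, 1992.

[20] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, 1992.
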